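# Forward-Looking Experimentation with Learning Spillovers: One Test per Segment

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem Definition:** Yang, Guda and Li (2026) model new product development as search on a Brownian path. They solve the firm's one-period problem and set aside the forward-looking problem as intractable. We ask how much a forward-looking firm can gain from $T$ tests, starting from an arbitrary catalog of known products.

**Methodology:** We assume noise-free tests, a linear prior mean, and known performance at both ends of the product line. The objective is the expected improvement over the best known product. We compare the firm with a benchmark in which one probe reveals the maximum of an entire segment between neighboring known products.

**Results:** Uniformly over catalogs, the firm can match the benchmark up to a relative loss $O(T^{-1/4}\log^4T)$ and an additive term that is triply exponentially small in $\sqrt T$. The exponent $1/4$ is best possible. Up to the same errors, approximation guarantees for probing independent alternatives carry over to the forward-looking problem. For every horizon, and with no additive term, we also determine the optimal gain up to an absolute constant factor and attain it with an explicit policy.

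**Implications:** Over long horizons, each segment can be treated as one independent alternative that costs one test. It should be valued by its expected maximum, which can far exceed the value of its best single test.

**Keywords:** Learning Spillovers, Non-Myopic Bayesian Optimization, Stochastic Probing.

## 1 Introduction

A firm that develops a new product usually knows how its earlier designs performed. These designs cut the product line into segments of untested products. The firm must then decide which segments deserve a test, and how long to stay in each.

Yang, Guda and Li (2026), henceforth YGL, study this decision when performance is a Brownian path. They characterize the test with the largest one-period expected improvement, which we call the *myopic policy*. They also propose a cheaper *segment-based search*, and extend both policies to arbitrary status-quo products (their Section 7.2). They warn that each policy can misallocate tests (their Section 6.3), but do not compare either with the forward-looking optimum (their footnote 7). We supply that comparison and give policies that come close to the optimum.

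### 1.1 Illustrative Example

Suppose a retailer has one best-selling shade and many mediocre ones. Take a segment whose two ends perform equally, and whose midpoint is expected to fall four standard deviations short of the best seller.

The best product in this segment offers about eleven times the expected improvement of the best single test. The myopic policy therefore undervalues the segment.

Most of the larger value is also cheap to reach. Let the firm test the midpoint, and leave if it falls more than two standard deviations short. The firm then leaves after one test with probability about $0.977$. Yet, by Lemma 2, it stays in more than $95\%$ of the cases in which the segment contains a new best seller. One test nearly settles a continuum of products.

### 1.2 A Preview of Our Main Results

Throughout, tests are exact, the prior mean is linear, and both ends of the line are known. Let $V_T$ be the optimal expected gain from $T$ tests. Let $B_T$ be the optimal expected gain from $T$ probes, each of which reveals and secures the maximum of one status-quo segment.

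1. **Long horizons (Theorem 1).** For all large $T$ and every status quo,
$$\left(1-CT^{-1/4}\log^4T\right)B_T-\exp\left(-\exp\left(\exp\sqrt T\right)\right)\le V_T\le B_T .$$
Up to these errors, a closed-form index rule earns a fraction $1-1/e$ of $V_T$. Known approximation schemes for independent alternatives earn any fixed fraction below one.

2. **A matching lower bound (Theorem 2).** For some status quo, every policy loses a fraction at least $cT^{-1/4}(\log T)^{-1/2}$ of $B_T$.

3. **All horizons (Theorem 3).** For every $T\ge1$ and every status quo, $V_T$ is within absolute constant factors of the root of an explicit scalar equation. An explicit policy earns a constant fraction of $V_T$.

4. **Room for improvement (Theorem 4).** If the myopic policy gains $G$, looking ahead can multiply this gain by at most $C\sqrt{\log(eT/G)}$. This factor is nearly attained.

## 2 Literature Review

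Our work connects two streams.

### 2.1 Search on a Brownian Path

Callander (2011) introduced Brownian landscapes to the economics of trial and error. Forward-looking versions typically restrict the agent, for example to two periods (Garfagnini and Strulovici, 2016) or to contiguous search (Urgun and Yariv, 2025).

In optimization, the model goes back to Kushner (1964). The statistic $q$ and the test that we call "offset zero" come from his probability-of-improvement rule. Locatelli (1997) studies expected improvement in this model. Calvin, Hefter and Herzwurm (2017) obtain every polynomial rate of convergence. Grill, Valko and Munos (2018) find an $\varepsilon$-optimal point, with probability $1-\varepsilon$, in $O(\log^2(1/\varepsilon))$ expected tests.

The last two results bound the absolute error from an empty history, and in that setting they are more informative than ours. They do not compare a policy with the optimal use of the same budget from a given catalog, which may have far more segments than there are tests. We know of no earlier guarantee of that kind for this model. The repeated square-root reduction in our Section 6 parallels interpolation search (Yao and Yao, 1976).

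### 2.2 Probing Independent and Correlated Alternatives

Our benchmark is the adaptive *ProbeMax* problem for independent random variables. Asadpour and Nazerzadeh (2016) give a $(1-1/e)$-approximation. Fu, Li and Xu (2018) give a polynomial-time approximation scheme, and Segev and Singla (2021) give an efficient one.

Correlation makes such problems much harder. For correlated Pandora's boxes with sample access, Chawla et al. (2020) show that the fully adaptive optimum cannot be efficiently approximated, and they compete with fixed-order policies instead. We compete with the fully adaptive optimum by using the Brownian structure.

Three standard devices appear in our proofs: the analysis of adaptive greedy selection (Golovin and Krause, 2011), a single threshold as in prophet inequalities (Samuel-Cahn, 1984), and random thinning of a time-indexed schedule (Gupta et al., 2011).

## 3 Model

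Products are the points of $[0,1]$, and product $x$ has performance $f(x)$.

**Assumption 1.** *The prior on $f$ is Brownian motion with a linear mean. A test at $x$ reveals $f(x)$. The status quo is a finite set of products, including $0$ and $1$, with arbitrary known performances.*

We scale the diffusion parameter to $1$ and shift performance so that the best status-quo value is $0$. The status quo cuts $[0,1]$ into segments $S_1,\dots,S_n$. After any finite sequence of adaptive tests, the path consists of independent Brownian bridges between neighboring known points.

We write $M_S=\max_{x\in S}f(x)$. The variable $Z$ is standard normal, with density $\phi$ and upper tail $\bar\Phi$. The letters $c$ and $C$ denote positive absolute constants that may change between uses.

### 3.1 Firm's Problem

A policy chooses $x_1,\dots,x_T$ adaptively and may randomize. The best known product is then mass-produced (YGL, Corollary 1). The forward-looking counterpart of YGL's experimentation objective is
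$$V_T=\sup_{\text{policies}}\mathbb E\left[\max\{0,f(x_1),\dots,f(x_T)\}\right].$$
We call this expectation the *gain* of the policy.

### 3.2 The Segment-Probing Benchmark

A *probing policy* $\pi$ adaptively selects distinct status-quo segments and observes the maximum of each. It may also randomize. Its value is
$$W(\pi)=\mathbb E\Big[\max_{i\text{ probed}}M_{S_i}^+\Big].$$
Let $B_T$ be the supremum of $W(\pi)$ over policies with at most $T$ probes. Since the $M_{S_i}$ are independent, the benchmark involves no spillovers.

## 4 Structural Results

All proofs are in Appendix A.

### 4.1 The Value of a Segment

Let $S$ have length $\ell$, and let the level $y$ be at least as high as both of its endpoint values. Let $a$ and $b$ be the amounts by which the left and right endpoint values fall short of $y$. Define
$$q=\frac{ab}{\ell},\qquad p=e^{-2q},\qquad h=\frac{\ell}{a+b+\sqrt\ell}.$$
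The maximum of a Brownian bridge satisfies
$$\mathbb P(M_S>y+u)=e^{-2(a+u)(b+u)/\ell},\qquad u\ge0.\tag{4.1}$$
Thus $p$ is the probability that the segment beats $y$, and $h$ is the scale of the excess when it does. Integrating (4.1) gives the *segment index*
$$I(S,y)=\mathbb E(M_S-y)^+=p\,\frac{\sqrt\ell}{2}\,\frac{\bar\Phi(z)}{\phi(z)},\qquad z=\frac{a+b}{\sqrt\ell}.\tag{4.2}$$
YGL rank segments by $\max_x\mathbb E(f(x)-y)^+$. The index (4.2) exchanges the maximum and the expectation.

**Lemma 1.**

*(a) $ph/2\le I(S,y)\le ph\le p$.*

*(b) If an event $E$ satisfies $\mathbb P(E,\,M_S>y)\le\rho p$ with $0<\rho\le1$, then*
$$\mathbb E[(M_S-y)^+;E]\le4\rho\log(e/\rho)\,I(S,y).$$

*(c) $\mathbb P(M_S>y-h)\le e^2p$.*

### 4.2 The Effect of One Test

Suppose $q>0$. Each interior point $x$ of $S$ lies a fraction $s=a/(a+rb)$ of the way from the left end, for a unique $r>0$. We call
$$d=\sqrt q\left(r^{-1/2}-r^{1/2}\right)$$
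the *offset* of $x$. Every real $d$ determines one point, and $d\ge0$ means $r\le1$. Define
$$X=\frac{y-f(x)}{\sqrt{\ell s(1-s)}},\qquad\nu=\sqrt{4q+d^2}.$$
When $X>0$, let $q_L$ and $q_R$ be the values of $q$ for the two parts $S_L$ and $S_R$, at the same level $y$.

**Lemma 2.**

*(a) $X\sim\mathcal N(\nu,1)$. On $\{X>0\}$, we have $2q_L=(\nu-d)X$ and $2q_R=(\nu+d)X$.*

*(b) For every measurable $\psi\ge0$ that vanishes on $(-\infty,0]$,*
$$\mathbb E[e^{-2q_L}\psi(X)]=p\,\mathbb E\psi(Z+d),\qquad\mathbb E[e^{-2q_R}\psi(X)]=p\,\mathbb E\psi(Z-d).$$

*(c) For any $q\ge0$, the point $x$ with offset zero at level $y+h$ satisfies*
$$\mathbb E(f(x)-y)^+\ge\frac{c\,ph}{\sqrt{1+q}}.$$

Part (b) explains the example in Section 1.1. At offset zero, $X$ is typically near $2\sqrt q$. When the segment contains a winner, $X$ is of order one, however large $q$ is.

### 4.3 An Upper Bound for the Firm's Gain

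**Lemma 3.** *We have $V_T\le B_T$. Moreover, $B_{T'}\ge(T'/T)B_T$ for $1\le T'\le T$.*

## 5 Analysis: Long Horizons

In this section $T$ exceeds a sufficiently large absolute constant. Set
$$\Lambda=\log T,\quad\delta=T^{-1/4},\quad K=2\sqrt\Lambda,\quad\Gamma=70\Lambda,\quad Q_T=\exp\left(\exp\sqrt T\right).$$

### 5.1 Inspecting a Segment

The following routine imitates one probe. The symbols $q,\ell,h$ refer to the current segment at level $y$.

**Algorithm 1: Inspect$(S,y)$**

1. If $q>Q_T$, stop.
2. *Descend.* While $q>64\Lambda$, test at offset $K$. If $0<X\le2K$, replace the segment by its left part. Otherwise stop.
3. *Screen.* Test at offset zero, and stop if $X>\sqrt{\Lambda/2}$. This test does not change the current segment.
4. *Coarse grid.* The *window* is the part of the segment within distance $L=\min\{\ell,36\Gamma h^2\}$ of its better endpoint. The *$\eta$-grid* cuts the window into $\lceil L\Gamma/\eta^2\rceil$ equal cells. Test the $h$-grid, and stop if no value on it exceeds $y-h$.
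5. *Fine grid.* Test the $\delta h$-grid.

**Lemma 4.** *Suppose $q>0$. Let $U$ be the best value found by Inspect$(S,y)$, with $U=-\infty$ if it makes no test. Let $N$ be the number of tests after the first. Then, with $p$ evaluated for the initial segment,*
$$\mathbb E\left(M_S-\max\{U,y\}\right)^+\le C\delta\Lambda\,I(S,y)+e^{-2Q_T},$$
$$N\le C\Lambda^2\sqrt T,\qquad\mathbb EN\le C\Lambda^2\left(T^{1/4}\sqrt p+\sqrt T\,p\right)+\frac1T.$$

### 5.2 From Probing Policies to Experimentation Policies

The firm reserves $R=\lceil C_1T^{3/4}\Lambda^4\rceil$ periods for follow-up tests, where $C_1$ is a large absolute constant.

**Algorithm 2: Experimentation Guided by a Probing Policy**

*Input:* a probing policy $\pi$ with at most $T-R$ probes.

Set $y=B_1/T$, where $B_1=\max_iI(S_i,0)$. Whenever $\pi$ selects a segment $S$:

1. Run Inspect$(S,y)$.
2. Draw $\widetilde M$ from the conditional law of $M_S$ given the tests, using (4.1) on each subsegment.
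3. Report $\widetilde M$ to $\pi$, and replace $y$ by $\max\{y,\widetilde M\}$.

Halt when $\pi$ ends or when $T$ tests have been made.

**Theorem 1 (One Test per Segment).** *Under Assumption 1, for all large $T$, every status quo and every input $\pi$, Algorithm 2 gains at least*
$$W(\pi)-C\delta\Lambda B_T-e^{-Q_T}.$$
*Consequently, with $\varepsilon_T=CT^{-1/4}\log^4T$,*
$$(1-\varepsilon_T)B_T-e^{-Q_T}\le V_T\le B_T.$$

None of the constants depends on the number of segments, their lengths, or the known performances.

**Corollary 1.** *Under the conditions of Theorem 1:*

*(a) Let $\pi$ make $\min\{n,T-R\}$ probes, each time choosing the unprobed segment with the largest $I(S_i,w)$. Here $w$ is the larger of $0$ and the best value reported so far. Then Algorithm 2 gains at least $(1-1/e-\varepsilon_T)V_T-e^{-Q_T}$.*

*(b) For $0<\varepsilon<1$, there is an explicit ProbeMax instance with $n$ independent variables, each with $O\big((T/\varepsilon)\log(T/\varepsilon)\big)$ atoms, that has the following property. Any policy earning a fraction $\rho$ of its optimum yields an experimentation policy with gain at least $(\rho-4\varepsilon-\varepsilon_T)V_T-e^{-Q_T}$.*

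For independent nonnegative discrete variables and each fixed $\varepsilon$, a policy with $\rho=1-\varepsilon$ can be computed in time polynomial in the size of the instance (Fu, Li and Xu, 2018, Theorem 1.2; Segev and Singla, 2021, Theorem 1.2). Part (b) transfers these schemes to the firm's problem.

### 5.3 The Exponent $1/4$ Cannot Be Improved

**Theorem 2 (Lower Bound).** *For every large $T$, there is a status quo satisfying Assumption 1 such that $B_T\ge T^{-2}$ and*
$$V_T\le\left(1-\frac{c\,T^{-1/4}}{\sqrt{\log T}}\right)B_T.$$

To see the source of the exponent, suppose each segment contains a winner with probability $p\approx1/T$. Wherever the first test is placed, it leaves the segment about as attractive as before with probability at least roughly $p^{1/4}$. The firm must then spend another period on that segment or give up its value.

## 6 Analysis: Arbitrary Horizons

After a very strong early winner, even one segment can require more tests than the horizon allows. The following discounted index measures this effect:
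$$J_t(S,y)=I(S,y)\,(1+q)^{-2^{-t}},\qquad t\ge1.$$
Each additional test takes a square root of the discount.

**Lemma 5 (Value of $t$ Tests in One Segment).** *Let $U$ be the best value found in $S$.*

*(a) Every policy with at most $t$ tests in $S$ has $\mathbb E(U-y)^+\le CJ_t(S,y)$.*

*(b) An explicit routine Descend$(S,y,t)$ makes at most $t$ tests, makes at most two on average, and has $\mathbb E(U-y)^+\ge cJ_t(S,y)$.*

*The constants do not depend on $t$.*

The $k$-th segment that a policy enters can receive at most $T-k+1$ tests. This suggests the assignment problem
$$F(y)=\max_{i_1,i_2,\dots\text{ distinct}}\ \sum_{k=1}^{\min\{n,T\}}J_{T-k+1}(S_{i_k},y).$$
The function $F$ is positive, continuous and nonincreasing on $[0,\infty)$. Hence $F(\theta)=\theta$ has a unique solution $\theta>0$.

**Algorithm 3: Scheduled Segment Search**

1. Find $\theta$ and an optimal assignment $(i_k)$ at $y=\theta$.
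2. Keep each $k$ independently with probability $1/8$.
3. For each kept $k$, in increasing order, run Descend$(S_{i_k},\theta,T-k+1)$. Halt after $T$ tests.

**Theorem 3 (The Optimal Gain up to Constants).** *Under Assumption 1, for every $T\ge1$ and every status quo,*
$$c\,\theta\le\text{gain of Algorithm 3}\le V_T\le C\,\theta.$$

Like YGL's segment-based search, Algorithm 3 never recomputes an index in response to a new incumbent.

Lemma 5 also shows that Theorem 1 needs some additive term. Take a single segment with $q=\exp(3^T)$, joined to the incumbent by a sufficiently short segment. Then $V_T/B_T\to0$ as $T\to\infty$.

## 7 Comparison with the Myopic and Segment-Based Policies

Let $G$ be the gain of the myopic policy over $T$ periods. Let $\widetilde G$ be the gain of segment-based search, which maximizes expected improvement over the better endpoint of the segment containing the test.

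**Theorem 4.** *Under Assumption 1:*

*(a) For every $T\ge1$ and every status quo, $V_T\le C\,G\sqrt{\log(eT/G)}$.*

*(b) For all large $T$ and all $Q\in[T,Q_T/3]$, there is a status quo with*
$$\log(eT/G)\le4Q,\qquad V_T\ge c\,G\sqrt{Q/\log Q},\qquad V_T\ge e^Q\,\widetilde G.$$

The status quo in (b) is an extreme one, with a very strong early winner and small absolute gains. It shows that neither policy has a guarantee like that of Theorem 3.

## 8 Extension: An Unknown Right Boundary

Suppose $f(1)$ is unknown. Let $\mathcal H'$ be the status quo with $(1,f(1))$ added, and measure $B_T(\mathcal H')$ from the new incumbent. Define
$$\bar B_T=\mathbb E\left[f(1)^++B_T(\mathcal H')\right].$$
A free test cannot hurt, so $V_T\le\bar B_T$ by Lemma 3. Conversely, the firm can test $x=1$ first and then apply Theorem 1 with horizon $T-1$. Together with Lemma 3, this gives
$$V_T\ge\left(1-\varepsilon_{T-1}-1/T\right)\bar B_T-e^{-Q_{T-1}}$$
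for all large $T$.

## 9 Conclusion

With exact tests and a linear prior mean, forward-looking search on a Brownian path reduces to probing independent segments. Apart from a very small additive term, the worst-case relative cost of this reduction is $T^{-1/4+o(1)}$. At every horizon, a schedule fixed in advance earns a constant fraction of the optimum.

Our constants are not optimized, and Theorem 1 is informative only for very large $T$. The logarithmic gap between Theorems 1 and 2 remains open. We have not treated noisy tests, nonlinear means, or a risk-averse experimentation objective.

## A Proofs of Results in the Main Paper

For $z\ge0$ we use $\bar\Phi(z)\le\frac12e^{-z^2/2}$ and
$$\frac1{1+z}\le\frac{\bar\Phi(z)}{\phi(z)}\le\frac2{1+z}.\tag{A.1}$$
The latter follows from Komatu's (1955) result that the ratio lies between $2/(z+\sqrt{z^2+4})$ and $2/(z+\sqrt{z^2+2})$.

### Proof of Lemma 1

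(a) Combine (4.2) and (A.1), noting that $h=\sqrt\ell/(1+z)\le1$.

(b) Put $w=1/(1+z)$. For $\lambda\ge1$,
$$\frac{\lambda h(a+b+\lambda h)}{\ell}\ge\lambda(1-w+w^2)\ge\frac{3\lambda}4.$$
By (4.1),
$$\mathbb P(M_S>y+\lambda h)\le pe^{-\lambda},\qquad\lambda\ge1.\tag{A.2}$$
Take $\lambda=\log(e/\rho)$. Then
$$\mathbb E[(M_S-y)^+;E]\le\lambda h\rho p+phe^{-\lambda}\le2\lambda\rho\,ph,$$
and (a) completes the argument.

(c) Assume $a\le b$. If $h\le a$, then $(a-h)(b-h)/\ell\ge q-1$, and (4.1) at level $y-h$ gives the claim. Otherwise $q\le hb/\ell\le1$, so $e^2p\ge1$. $\square$

### Proof of Lemma 2

(a) The shortfall $a'=y-f(x)$ is normal with mean $(1-s)a+sb$ and variance $\ell s(1-s)$. Since $(1-s)/s=rb/a$, the mean of $X$ is $\sqrt{qr}+\sqrt{q/r}=\nu$. Also
$$q_L=\frac{aa'}{s\ell}=\sqrt{qr}\,X,\qquad q_R=\frac{a'b}{(1-s)\ell}=\sqrt{q/r}\,X.$$
Finally, $\nu-d=2\sqrt{qr}$ and $\nu+d=2\sqrt{q/r}$.

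(b) Completing the square gives
$$e^{-(\nu\mp d)u}\phi(u-\nu)=e^{-(\nu^2-d^2)/2}\phi(u\mp d)=p\,\phi(u\mp d).$$

(c) At level $y+h$, the parameter $q$ becomes $q+h(a+b+h)/\ell\le q+1$. By (a), $f(x)\ge y+h$ with probability at least $\bar\Phi(2\sqrt{q+1})$. By (A.1), this is at least $cp/\sqrt{1+q}$. $\square$

For $d\ge0$ we have $\nu\le2\sqrt q+d$ and $(\nu-d)(\nu+d)=4q$. Hence
$$\frac q{\sqrt q+d}\le\frac{\nu-d}2\le\sqrt q.\tag{A.3}$$

### Proof of Lemma 3

A probing policy can imitate any experimentation policy. When the latter first enters a segment, probe that segment and draw a path conditional on the observed maximum. Answer all tests in the segment from this path. This uses at most $T$ probes, and no answer exceeds the corresponding maximum. Thus $V_T\le B_T$.

For the second claim, take a probing policy with $T$ rounds and choose $T'$ of the rounds uniformly at random. Probe only in those rounds, and feed the policy independent copies of the requested variables in the others. The run has its original law and is independent of the chosen set. Its best round is therefore a real probe with probability $T'/T$. $\square$

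### Proof of Lemma 4

If $q>Q_T$, no test is made, and the expected loss is $I(S,y)\le e^{-2Q_T}$. We treat the two remaining cases.

**Case 1: $q\le64\Lambda$.** Here $p\ge T^{-128}$, so $e^{-2\Gamma}\le pT^{-12}$. Orient the segment as $[0,\ell]$ with $a\le b$. The screening point and both grids depend only on $(S,y)$. The grids have at most $C\Lambda^2$ and $C\Lambda^2\sqrt T$ cells, respectively. Consider three bad events.

*(i) The screen stops the routine although $M_S>y$.* By Lemma 2(b) with $d=0$, this has probability at most $2p\,\bar\Phi(\sqrt{\Lambda/2})\le\delta p$.

*(ii) The path exceeds $y$ outside the window.* This requires $L<\ell$. Then $(a+b+\sqrt\ell)^2>9\ell$, so $b>\sqrt\ell$ and $b/\ell\ge1/(3h)$.

Write the centered bridge as $(1-x/\ell)\,\omega\big(x\ell/(\ell-x)\big)$, where $\omega$ is a standard Brownian motion. A crossing at $x\ge L$ forces $\omega(u)\ge(b/\ell)u$ for some $u\ge L$. By time inversion and reflection, this has probability
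$$2\bar\Phi\big(b\sqrt L/\ell\big)\le e^{-L/(18h^2)}=e^{-2\Gamma}.$$

*(iii) For $\eta=h$ or $\eta=\delta h$, the maximum in some cell of the $\eta$-grid exceeds the cell's better endpoint by more than $\eta$.* Each cell has length at most $\eta^2/\Gamma$. By (4.1), each contributes probability at most $e^{-2\Gamma}$.

The union of these events has probability at most $2\delta p$. Outside it, if $M_S>y$, the routine reaches the fine grid and $\max\{U,y\}\ge M_S-\delta h$. By Lemma 1(a) and (b), the expected loss is at most
$$C\delta\Lambda\,I(S,y)+\delta hp\le C\delta\Lambda\,I(S,y).$$

To count tests, put $\kappa=\sqrt{\Lambda/2}$. We have
$$\tfrac12\big((2\sqrt q-\kappa)^+\big)^2\ge q-\tfrac12\kappa^2.$$
Indeed, the difference is $(\sqrt q-\kappa)^2$ when $2\sqrt q\ge\kappa$, and the right side is negative otherwise. The screen is therefore passed with probability at most $e^{\kappa^2/2-q}=T^{1/4}\sqrt p$. By Lemma 1(c), the fine grid is reached with probability at most $e^2p$. The bounds on $N$ follow.

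**Case 2: $64\Lambda<q\le Q_T$.** When a descent step continues, (A.3) gives $q_L\le2K\sqrt q$. Thus $q/(4K^2)$ is replaced by at most its square root. The loop ends once this ratio is at most $4$, so there are at most $1+\log_2\log Q_T\le2\sqrt T$ steps. This proves the deterministic bound on $N$.

In the first step $\nu>8K$, so the routine continues with probability at most $\bar\Phi(6K)\le T^{-2}$. Hence $\mathbb EN\le1/T$.

Call a step *bad* if one of the following occurs:

- $X\le0$;
- $X>0$ and $M_{S_R}>y$;
- $X>2K$ and $M_{S_L}>y$.

Let $S'$ be the current segment, with crossing probability $p'$. By Lemma 2, the conditional probability of a bad step is at most
$$\bar\Phi(\nu)+2p'\,\bar\Phi(K)\le2T^{-2}p'.$$
If the step is not bad, then either the routine stops and $M_{S'}\le y$, or it continues and $(M_{S'}-y)^+=(M_{S_L}-y)^+$.

Every current segment is contained in $S$. Therefore, at each step,
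$$\mathbb E[I(S',y);\text{ the step is reached}]\le I(S,y),$$
and the same holds for the final segment. By Lemma 1(b), the bad steps together cost at most $C\sqrt T\,T^{-2}\Lambda\,I(S,y)$. Applying Case 1 conditionally to the final segment bounds the rest of the loss. $\square$

### Proof of Theorem 1

No segment is tested again after its inspection. Reporting its true maximum in place of $\widetilde M$ therefore leaves the joint law of tests, results and reports unchanged. We analyze that version, at first without the limit of $T$ tests.

Let $M_k$, $y_k$, $p_k$, $I_k$, $N_k$ and $U_k$ refer to the $k$-th inspection. Thus $y_1=B_1/T$ and $y_{k+1}=\max\{y_k,M_k\}$. Let $\mathcal F_k$ contain $\pi$'s randomization and all information from the first $k$ inspections and reports. Sums run over the at most $T-R$ inspections, and $y_{\rm end}$ is the final level.

**Step 1: There are few records.** We claim that, for every $k$,
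$$\mathbb E\Big[\sum_{j\ge k}p_j\,\Big|\,\mathcal F_{k-1}\Big]\le C\Lambda^2.\tag{A.4}$$
Terms with $p_j<1/T$ contribute at most $1$. Suppose $p_j\ge1/T$. Then $2q\le\Lambda$, and Markov's inequality gives $y_j\le TB_1$.

Status-quo values are nonpositive, so both endpoint shortfalls are at least $y_j$. Hence (4.1) gives
$$\mathbb P\big(M_j>(1+1/\Lambda)y_j\mid\mathcal F_{j-1}\big)\ge e^{-2q(1+1/\Lambda)^2}\ge e^{-3}p_j.$$
Starting from $B_1/T$, the level can be multiplied by $1+1/\Lambda$ at most $1+4\Lambda^2$ times while it is at most $TB_1$. This proves (A.4).

**Step 2: The reserve rarely runs out.** By Lemma 4, (A.4) and the Cauchy–Schwarz inequality, there is $A=CT^{3/4}\Lambda^3$ such that, for every $k$,
$$N_k\le A,\qquad\mathbb E\Big[\sum_{j\ge k}N_j\,\Big|\,\mathcal F_{k-1}\Big]\le A.$$
When the running sum first exceeds $3Ai$, it is at most $3Ai+A$. By Markov's inequality, it later exceeds $3A(i+1)$ with conditional probability at most $1/2$. Therefore
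$$\mathbb P\Big(\sum_kN_k>3Ai\Big)\le2^{-i}.$$

Take $i=\lceil\log_2T\rceil$, and choose $C_1$ so that $R\ge3Ai+A$. Let $\tau$ be the first inspection after which the running sum exceeds $3Ai$, or the last inspection if there is none. The first $\tau$ inspections use at most $T$ tests, so Algorithm 2 completes them.

Further inspections follow $\tau$ with probability at most $1/T$. Given $\mathcal F_\tau$, they form a probing policy, and so raise the level by at most $B_T$ in expectation. Hence
$$\mathbb E[y_{\rm end}-y_{\tau+1}]\le B_T/T.$$

**Step 3: Little value is missed.** Let $b_k$ be the best performance actually known before inspection $k$. Then $b_1=0$, $b_k\le y_k$, and
$$b_{k+1}\ge\max\{y_k,U_k\}-(y_k-b_k).$$
It follows that
$$y_{k+1}-b_{k+1}\le y_k-b_k+\big(M_k-\max\{U_k,y_k\}\big)^+.$$
Also, $\mathbb E\sum_kI_k=\mathbb E[y_{\rm end}-y_1]\le B_T$ and $\mathbb Ey_{\rm end}\ge W(\pi)$. Summing and applying Lemma 4 gives
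$$\mathbb Eb_{\tau+1}\ge W(\pi)-\frac{B_T}T-\frac{B_1}T-C\delta\Lambda B_T-Te^{-2Q_T}.$$
This is the first claim. For the second, take the supremum over $\pi$ and apply Lemma 3, which gives $B_{T-R}\ge(1-R/T)B_T$ and $V_T\le B_T$. $\square$

### Proof of Corollary 1

(a) Let $w_k$ be the greedy policy's value after $k$ probes. The payoff of any rival with $T$ probes is at most $w_k$ plus the sum of $(M_{S_i}-w_k)^+$ over the segments that the rival probes. The terms for segments already probed by the greedy policy vanish.

Given the greedy history, the remaining maxima are independent with their original laws. Whether the rival probes $S_i$ does not depend on $M_{S_i}$. Hence
$$B_T\le\mathbb Ew_k+T\,\mathbb E[w_{k+1}-w_k].$$
Iterating gives
$$W(\pi)\ge\big(1-e^{-(T-R)/T}\big)B_T\ge(1-1/e-R/T)B_T.$$
Now apply Theorem 1.

(b) Let $h_i$ be the value of $h$ for $S_i$ at level $0$. Cap $M_{S_i}^+$ at $h_i\log(eT/\varepsilon)$, and round it down to a multiple of $\varepsilon h_i/T$. By (A.2) and Lemma 1(a), its mean falls by at most $4\varepsilon B_1/T$.

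The optimum of the rounded instance with $T-R$ probes is therefore at least $B_{T-R}-4\varepsilon B_1$. Here a policy for the rounded instance can resample unrounded values to make its decisions. Conversely, any policy for the rounded instance does at least as well on the unrounded one. Apply Lemma 3 and Theorem 1. $\square$

### Proof of Theorem 2

**The status quo.** Call a segment *flat* if its endpoint values are equal. Place the incumbent at $x=0$, followed by a connecting segment of small length $\eta$. Fill the rest of the line with $T$ identical flat segments of length $\ell=(1-\eta)/T$. Choose their common shortfall $a$ so that $p=1/(2T)$ at level $0$.

Let $Y_1,\dots,Y_T$ be the positive parts of their maxima, and put $B=\mathbb E\max_iY_i$. By Lemma 1(a), $B_T\ge B\ge T^{-2}$ for large $T$ and $\eta\le1/2$. The connecting segment adds at most $\sqrt\eta$ to any gain. By (A.1),
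$$\rho:=\bar\Phi(\sqrt q)\ge\frac{c\,T^{-1/4}}{\sqrt{\log T}}.$$

**Many first tests are inconclusive.** Fix a policy and consider its first interior test in a flat segment. By reflection, assume $d\ge0$, so that $s\ge1/2$. Call the test *inconclusive* if $X\le(\nu+d)/2$. By Lemma 2(a) and (A.3), the conditional probability of this is $\bar\Phi((\nu-d)/2)\ge\rho$.

If the test is inconclusive and $X>0$, then $q_L\le q$. Equivalently, the new shortfall satisfies $a'\le sa$. For $u\ge0$, it follows that
$$\mathbb P(M_{S_L}>u\mid X)=e^{-2(a+u)(a'+u)/(s\ell)}\ge e^{-2(a+2u)^2/\ell}=\mathbb P(Y_1/2>u).\tag{A.5}$$

Let $n_*$ count the flat segments that are either never tested or have an inconclusive first test. To bound it, append a midpoint test of each untested segment. The number of inconclusive first tests is then at most $n_*$, and it stochastically dominates a $\mathrm{Binomial}(T,\rho)$ variable. By Chebyshev's inequality, $n_*\ge\rho T/2$ with probability at least $3/4$.

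**Retesting does not remove the loss.** Call a flat segment *open* if it is untested, or if it is tested exactly once and that test is inconclusive. Let $n_0$ count the untested flat segments, and let $n_2$ count those tested at least twice. There are $T$ segments and at most $T$ tests, so $n_2\le n_0$. The number of open segments is therefore at least
$$\max\{n_0,\;n_*-n_0\}\ge n_*/2.$$

With probability at least $1-Tp=1/2$, all tests in flat segments are negative. So, with probability at least $1/4$, they are all negative and at least $\rho T/4$ segments are open.

Condition on any such final history. The maxima of the open segments are independent, and by (A.5) their positive parts stochastically dominate $Y_1/2$. By symmetry, the expected maximum of $j\le T$ independent copies of $Y_1$ is at least $(j/T)B$. The conditional mean of $\max_iY_i$ is thus at least $\rho B/8$, while the firm has gained nothing in the flat segments.

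Consequently, $V_T\le(1-\rho/32)B+\sqrt\eta$. For small enough $\eta$, this is at most $(1-\rho/64)B_T$. $\square$

### Proof of Lemma 5

**(a)** We first bound the probability of finding a value above $y$. The bound is trivial for $q=0$, so let $q>0$.

For a test with offset $d$, let $\xi\sim\mathcal N(d,1)$ and define
$$q'=\begin{cases}(\nu-d)\,\xi/2,&\xi>0,\\(\nu+d)\,|\xi|/2,&\xi\le0.\end{cases}$$
Lemma 2(b) gives, for every measurable $\psi\ge0$,
$$\mathbb E\big[e^{-2q_L}\psi(q_L)+e^{-2q_R}\psi(q_R);\,X>0\big]=p\,\mathbb E\psi(q').\tag{A.6}$$
We claim that, uniformly in $d$,
$$\mathbb E(1+q')^{-\gamma}\le e^{C\gamma}(1+q)^{-\gamma/2},\qquad0<\gamma\le\tfrac12.\tag{A.7}$$

This is immediate for $q<1$. Let $q\ge1$ and, by symmetry, $d\ge0$. For $w>0$ we have $\mathbb P(|\xi|\le w)\le Cw/(1+d)$. This is clear if $d\le1$ or $w\ge d/2$. In the remaining case, the density on $[-w,w]$ is at most $\phi(d/2)$.

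By (A.3), $q'\ge q|\xi|/(\sqrt q+d)$. Therefore
$$\mathbb P(q'\le u)\le\frac{Cu(\sqrt q+d)}{q(1+d)}\le\frac{Cu}{\sqrt q}.$$
So $q'$ stochastically dominates a uniform variable on $[0,\sqrt q/C]$. This gives $\mathbb E(q')^{-\gamma}\le C^\gamma q^{-\gamma/2}/(1-\gamma)$, and (A.7) follows.

We now show by induction that every policy with at most $t$ tests satisfies
$$\mathbb P(U>y)\le p\sum_{j=1}^tD_j(1+q)^{-2^{-j}},\qquad D_1=1,\quad D_{j+1}=e^{C2^{-j}}D_j.$$
The first test succeeds with probability $\bar\Phi(\nu)\le p(1+q)^{-1/2}$, by (A.1). If it fails, apply the induction hypothesis separately to $S_L$ and $S_R$. Observations in one part serve only as randomization for the other. A union bound, (A.6) and (A.7) complete the induction.

The $D_j$ are bounded. Put $w=(1+q)^{-2^{-t}}$. If $w\le1/2$, the sum is at most $C(w+w^2+w^4+\cdots)\le Cw$. Otherwise, use $\mathbb P(U>y)\le p\le2pw$. In both cases
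$$\mathbb P(U>y)\le Cp\,(1+q)^{-2^{-t}}.$$
Integrating over all levels above $y$ proves (a), since $q$ increases with the level.

**(b)** Let $k$ be the largest integer in $[0,t-1]$ with $q\ge6^{2^k}$, or $k=0$ if there is none. The routine Descend$(S,y,t)$ is as follows.

1. For $j=k,k-1,\dots,1$, test at offset $K_j=j+2$. If $1\le X\le2K_j$, move to the left part. Otherwise stop.
2. If the routine has not stopped, make the test of Lemma 2(c) in the current segment.

Either $k+1=t$ or $q<6^{2^{k+1}}$. In both cases $(1+q)^{-2^{-(k+1)}}\ge c(1+q)^{-2^{-t}}$. By Lemma 1(a), it suffices to show
$$\mathbb E(U-y)^+\ge c\,ph\,(1+q)^{-2^{-(k+1)}}.\tag{A.8}$$
For $k=0$ this is Lemma 2(c), so assume $k\ge1$.

*The parameter.* Let $q_j$ be the parameter before step $j$, so that $q_k=q$ and $q_0$ is the final value. On a surviving run, (A.3) and downward induction give
$$q_j\ge\tfrac14\,6^{2^j}\quad(j\ge0),\qquad\sqrt{q_j}\ge K_j\quad(j\ge1),\qquad\tfrac12\sqrt{q_j}\le q_{j-1}\le2K_j\sqrt{q_j}.$$
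Taking logarithms in the last inequality and using $\sum_j2^{-j}\log(2K_j)<\infty$, we obtain
$$1\le q_0\le Cq^{2^{-k}}.$$

*The number of tests.* At each step $\nu\ge2\sqrt{q_j}\ge2K_j$, so the routine continues with probability at most $1/2$. It makes at most $k+1\le t$ tests, and at most two on average.

*The scale.* Let $\beta=(a+b)/\ell$, so that $1/h=\beta+\ell^{-1/2}$. A move to the left part changes $\beta$ to
$$\frac{a+a'}{s\ell}=\frac{a+rb+(q_L/q)\,b}{\ell}\le\beta\Big(1+\frac{q_L}q\Big).$$
The ratios $q_{j-1}/q_j\le4K_j6^{-2^{j-1}}$ have a bounded sum. Hence the final value satisfies $\beta_0\le C\beta\le C/h$.

For any segment, $\ell^{-1/2}\le\beta/(2\sqrt q)$. Since $q_0\ge1$, the final scale satisfies $h_0\ge1/(2\beta_0)\ge ch$.

*The crossing probability.* Repeated use of Lemma 2(b) gives
$$\mathbb E[e^{-2q_0};\text{ survival}]=p\prod_{j=1}^k\mathbb P(1\le Z+K_j\le2K_j)\ge p\Big(1-2\sum_{j\ge1}\bar\Phi(j+1)\Big)\ge\frac p2.$$
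Applying Lemma 2(c) to the final segment now gives (A.8). $\square$

### Proof of Theorem 3

**Upper bound.** The firm's payoff is at most $\theta+\sum_i(U_i-\theta)^+$, where $U_i$ is the best value found in $S_i$.

Condition on the history at the moment when the policy enters its $k$-th new segment $S$. The path on $S$ is still a bridge independent of everything else, and at most $T-k+1$ tests remain. By Lemma 5(a), the term for $S$ has conditional mean at most $CJ_{T-k+1}(S,\theta)$.

On every run, these bounds sum to at most $CF(\theta)=C\theta$. Hence $V_T\le C\theta$.

**Lower bound.** If Algorithm 3 finds a value above $\theta$ with probability at least $1/4$, it gains at least $\theta/4$. Assume otherwise.

Let $E_k$ be the event that the kept positions before $k$ require at most $k-1$ tests and find nothing above $\theta$. These positions require at most $(k-1)/4$ tests on average. By Markov's inequality, they require $k$ or more with probability at most $1/4$. When they require fewer, all their tests are actually performed. Therefore $\mathbb P(E_k)\ge1/2$.

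The event $E_k$ is independent of the decision to keep $k$ and of the path on $S_{i_k}$. On $E_k$, there is time to complete the routine for position $k$. Moreover, at most one $k$ can both satisfy $E_k$ and yield a value above $\theta$. By Lemma 5(b), the gain is at least
$$\sum_k\frac12\cdot\frac18\cdot c\,J_{T-k+1}(S_{i_k},\theta)=\frac{c\,\theta}{16}.\qquad\square$$

### Proof of Theorem 4

**(a)** Let $g$ be the largest one-test expected improvement in a segment. By Lemma 1(a), $g\le I\le e^{-2q}$. By Lemmas 1(a) and 2(c), $I\le Cg\sqrt{1+q}$. Hence
$$I\le C\psi(g),\qquad\psi(g)=g\sqrt{\log(e/g)}.$$
The function $\psi$ is increasing and concave on $(0,1]$.

Let $w_t$ be the myopic policy's incumbent before period $t$, and let $g_t$ be its expected improvement in that period. Then $\mathbb Ew_t\le G$ and $\sum_t\mathbb Eg_t=G$.

Run any rival policy on the same path, and condition on the myopic history before period $t$. The rival enters at most $T$ of the current segments. Whether it enters a given segment is independent of the path inside that segment. As in Corollary 1(a),
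$$V_T\le\mathbb E\Big[w_t+T\max_SI(S,w_t)\Big]\le G+CT\,\mathbb E\psi(g_t).$$
Averaging over $t$ and using concavity gives $V_T\le G+CT\psi(G/T)$, as required.

**(b)** For a flat segment with $q\ge1$, the best single test is the midpoint. Normal tail estimates give, up to absolute constants,
$$I\asymp e^{-2q}\sqrt{\ell/q},\qquad g\asymp e^{-2q}\sqrt\ell/q.$$
Place the incumbent at $0$, followed by three blocks of $T$ flat segments each:

- *Promising* segments have $\ell=1/(4T)$ and $q=Q$. Denote their values of $I$ and $g$ by $I_*$ and $g_*$.
- *Decoy* segments have $q=\log Q$, and their length is chosen so that $g=2g_*$. They are shorter than the promising segments.
- *Deep* segments have $q=2Q$ and fill the remaining space equally. They are longer than $1/(3T)$.

Join these blocks and the incumbent by three segments of length $e^{-8Q}$. Each connector and each deep segment has index at most $e^{-4Q}$.

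*The optimum.* Probing all promising segments gives
$$B_T\ge TI_*(1-e^{-2Q})^{T-1}\ge TI_*/2.$$
Since $T\le Q$, we have $I_*=e^{-(2+o(1))Q}$. Since $Q_T\ge3Q$, Theorem 1 yields $V_T\ge cTI_*$.

*The myopic policy.* An untested decoy is available in every period. So the myopic policy stays in the decoy block until it observes a positive value there. That block contains a positive value with probability at most $TQ^{-2}\le1/Q$, independently of the other segments. Therefore
$$G\le CTI_*\sqrt{\frac{\log Q}{Q}}+\frac{2TI_*}{Q}\le CV_T\sqrt{\frac{\log Q}{Q}}.$$
Also $G\ge2g_*\ge e^{-3Q}$, so $\log(eT/G)\le4Q$.

*Segment-based search.* Its index on a segment of length $\ell$ is at most $\sqrt\ell/(2\sqrt{2\pi})$, with equality for flat segments. An untested deep segment is available in every period, and it is longer than every segment outside the deep block. The policy therefore never leaves that block, and
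$$\widetilde G\le Te^{-4Q}\le e^{-Q}V_T.\qquad\square$$
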